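\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\vspace{3mm}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Exact Time-Frequency Decomposition from Extreme Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data-driven time-frequency analysis of Hou and Shi takes envelopes
from a space $V(\theta)$ of functions whose bandwidth, measured in the
unknown phase $\theta$, is at most $\lambda\le 1/2$. In this paper, we
ask whether this requirement alone determines the instantaneous
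frequency. We consider decompositions $f=a_0+a_1\cos\theta$ with
$a_0,a_1\in V(\theta)$ in which the extrema of $f$ alternate with its
crossings of the mean $a_0$. The phase may be any increasing
homeomorphism. We prove that such a decomposition is exactly unique for
$\lambda<1/2$, and that the value $1/2$ is sharp. At the critical
bandwidth, with the usual convention for the Nyquist mode, uniqueness
persists, and the decomposition exists for every periodic signal whose
extreme values vary slowly enough. We give globally convergent
algorithms that need no initial guess, and stability estimates that do
not depend on the number of oscillations. For smooth multicomponent data
with frequency ratio greater than two and dominant fast components,
repeating the decomposition recovers all components to every order in
the scale separation factor.
\end{abstract}

\section{Introduction}

Trend and instantaneous frequency are two basic quantities that one wants
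to extract from nonstationary data. Both come from a representation
\begin{equation}\label{dec}
f(t)=a_0(t)+a_1(t)\cos\theta(t),
\end{equation}
which has three unknown functions for one given function. Every method
therefore needs a rule for choosing among the representations. The
analytic signal \cite{Gabor} uses the Hilbert transform. The Empirical
Mode Decomposition (EMD) \cite{Huang} uses spline envelopes and a sifting
process, and calls the oscillatory term an intrinsic mode function (IMF).

Hou and Shi \cite{HS} proposed a rule in which the phase serves as its own
clock. For periodic data on $[0,1]$, they require the envelope to lie in
\begin{equation}\label{V}
V(\theta)=\mathrm{span}\Big\{\cos\frac{k\theta}{L_\theta},\
\sin\frac{k\theta}{L_\theta}:\ 0\le k\le\lambda L_\theta\Big\},\qquad
L_\theta=\frac{\theta(1)-\theta(0)}{2\pi}.
\end{equation}
The mean $a_0$ is treated in the same way in \cite{HST}. The dictionary of
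\cite{HS} also requires $\theta'\in V(\theta)$, and $\lambda\le1/2$ is
introduced there as a smoothness parameter. The condition on $\theta'$
excludes frequency jumps and intra-wave modulation. Conditions of this
type also underlie the known uniqueness results, and one might expect
that something of the kind is indispensable.

We ask what happens when the condition on $\theta'$ is removed. \emph{Does
$a_0,a_1\in V(\theta)$ by itself determine the decomposition, and for
which $\lambda$?} This problem is invariant under changes of time. A
signal with $L$ maxima and $L$ minima then has only $2L$ invariants, its
extreme values, while $(a_0,a_1)$ has about $4\lambda L$ coefficients. The
two numbers agree at $\lambda=1/2$. We show that this count gives the
correct answer globally. Call \eqref{dec} \emph{proper} if the extrema of
$f$ alternate with its crossings of $a_0$, with the maxima above and the
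minima below. Our results are the following.

\begin{itemize}
\item For $\lambda<1/2$, a signal has at most one proper decomposition.
No smallness or regularity assumption is needed. The same holds for
$\lambda=1/2$ with the Nyquist convention of trigonometric interpolation.
Once $\dim V(\theta)>L$, every nondegenerate proper decomposition belongs
to a continuum of them (Theorem \ref{unique}).
\item The decomposition can be computed from the extreme values, with no
initial guess, in a number of linear solves polynomial in $L$ (Theorem
\ref{global}). If the extrema lie within $\pi/4$ of the crests and troughs
of $\cos\theta$, an FFT-based iteration converges with factor $11/12$ for
all $L$ (Theorem \ref{fast}).
\item At $\lambda=1/2$, the decomposition exists, with no residual, for
every signal whose extreme values satisfy an explicit inequality (Theorem
\ref{exist}). The signal need not come from a dictionary.
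\item The mean and the envelope are stable uniformly in $L$, and for
$\lambda<1/2$ errors stay localized (Theorem \ref{stable}). For a class of
smooth multicomponent signals with separation factor $\e$, the resulting
IMFs differ from the true components by $O(\e^r)$ for every $r$ (Theorem
\ref{multi}).
\end{itemize}

The main observation is that the product of a mean and an envelope has
bandwidth $2\lambda$. For $\lambda<1/2$, it cannot change sign as often as
$\cos\theta$. Quantitatively, means and IMFs are orthogonal for suitable
positive weights on \emph{any} set of nodes with one node in each half
cycle. Since the phases of the extrema are unknown, this freedom in the
nodes is what the problem requires.

Section 2 reviews earlier work. Section 3 contains the uniqueness theorem
and the algorithms. Existence and examples are discussed in Section 4, and
non-periodic data in Section 5. Section 6 gives the error analysis, and
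Section 7 some concluding remarks. Two technical proofs are placed in the
Appendix.

\section{Brief review of the existing uniqueness results}

\head{Uniqueness up to the separation factor.}
Without a constraint linking envelope and phase, an IMF has infinitely
many smooth representations \cite{TH}. For the slowly modulated signals of
\cite{DLW}, Chen, Cheng and Wu \cite{CCW} showed that two representations
differ by a small error. Liu, Shi and Hou \cite{LSH} proved that the
sparsest decomposition of a well-separated signal is unique up to $O(\e)$
when $|a'|\le\e\theta'$ and $|\theta''|\le\e(\theta')^2$. These results
allow weak fast components, which ours do not. Their conclusions are
approximate and need a slowly varying frequency.

\head{Exact recovery near a good initial guess.}
The closest result is due to Hou, Shi and Tavallali \cite{HST}. They
consider \eqref{dec} with $a_0,a_1$ bandlimited in $\theta$, and with
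$\theta'$ a trigonometric polynomial in $t$. Their iteration recovers
$\theta$ exactly if it starts near $\theta$, and if $L$ exceeds a constant
depending on the signal. The proof requires in particular
$\lambda\le1/4$. They also obtain errors of high algebraic order when
$a_0$ and $a_1$ have rapidly decaying spectra. To our knowledge, neither
exact global uniqueness nor exact existence has been proved for this
model.

\head{Demodulation.}
An envelope that is bandlimited in physical time can be sought by convex
optimization \cite{SS}, and conditions for exact recovery are given in
\cite{Gab}. There the linear space of envelopes is known in advance. In
\eqref{V} it depends on an unknown homeomorphism.

\head{Interpolation of extreme values.}
Davis \cite{Davis} showed that a polynomial whose critical points are all
real is determined by its sequence of extreme values, up to an affine
change of variable. Kammerer \cite{Kam} gave an iteration for this
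problem, and FitzGerald and Schumaker \cite{FS} treated Chebyshev systems
by continuation. See \cite{FNR} for recent work on interval maxima. We
take from this literature the ideas of comparing two solutions between
their extremal points and of solving by continuation. Its theorems do not
apply here, because our space is not a Chebyshev system. It has dimension
$2L$ and contains functions with about $3L$ zeros.

\section{Time-frequency decomposition based on the extreme values}

\subsection{Proper decompositions}

Except in Section 5, the signal $f$ is continuous and $1$-periodic. It is
strictly monotone between consecutive points of an increasing sequence
$(t_j)$ with $t_{j+2L}=t_j+1$, and has maxima at even $j$ and minima at
odd $j$. We write $y_j=f(t_j)$ and regard $y$ as a vector in $\R^{2L}$. A
\emph{phase} is an increasing homeomorphism of $\R$ with
$\theta(t+1)=\theta(t)+2\pi L_\theta$ for a positive integer $L_\theta$.
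Phases that differ by a multiple of $2\pi$ are identified.

\begin{definition}[Proper decomposition]
A decomposition \eqref{dec} with $a_0,a_1\in V(\theta)$ and $a_1>0$ is
proper if $f>a_0$ at all local maxima of $f$, $f<a_0$ at all local minima,
and $f-a_0$ has as many zeros in a period as $f$ has extrema.
\end{definition}

This is the counting condition of EMD, with the local mean in place of
zero. Equivalently, $L_\theta=L$ and, after normalizing $\theta$,
\[
\theta(t_j)\in J_j:=(j\pi-\pi/2,\ j\pi+\pi/2)\qquad\text{for all }j.
\]
Let $T_n$ be the space of real trigonometric polynomials of degree at most
$n$ in $x/L$, and let
\[
X_n=\{F=F_0+F_1\cos x:\ F_0,F_1\in T_n\}.
\]
A proper decomposition has the form $f=F\circ\theta$, $a_i=F_i\circ\theta$,
with $F\in X_n$ and $n=\lfloor\lambda L\rfloor$. We call $F$ its
\emph{profile}. If $n<L$, then $F$ determines $F_0$ and $F_1$, since
$F_0=F$ at the $2L$ zeros of $\cos x$. The profile also determines the
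phase. Indeed, if $\xi_j\in J_j$ are the extrema of $F$, then
\begin{equation}\label{phase}
\theta=\big(F|_{[\xi_j,\xi_{j+1}]}\big)^{-1}\circ f
\quad\text{on }[t_j,t_{j+1}].
\end{equation}
Conversely, suppose that $F\in X_n$, $F_1>0$, and the only local extrema
of $F$ are points $\xi_j\in J_j$ with $F(\xi_j)=y_j$. Then \eqref{phase}
defines a proper decomposition of $f$.

In terms of the upper and lower envelopes $F^\pm=F_0\pm F_1$, we have
\begin{equation}\label{convex}
F=F^+\cos^2(x/2)+F^-\sin^2(x/2).
\end{equation}
For odd $L$, let $\cP=X_{(L-1)/2}$. For even $L$, let $\cP$ consist of
those $F\in X_{L/2}$ for which $F^+$ has no term $\sin(x/2)$ and $F^-$ has
no term $\cos(x/2)$. In both cases, $F\in\cP$ means that $F^+$ and $F^-$
are the usual trigonometric interpolants of $F$ at the even and the odd
multiples of $\pi$, respectively. So for each $v\in\R^{2L}$ there is
exactly one $Sv\in\cP$ with $Sv(j\pi)=v_j$. The space $\cP$ is invariant
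under translation by $2\pi$.

\begin{definition}[Canonical decomposition]
A proper decomposition with $\lambda\le1/2$ is canonical if its profile
belongs to $\cP$.
\end{definition}

If $\lambda<1/2$, or if $\lambda=1/2$ and $L$ is odd, then every proper
decomposition is canonical.

\subsection{Uniqueness}

\begin{theorem}\label{unique}
(i) A signal has at most one canonical decomposition. In particular, it
has at most one proper decomposition if $\lfloor\lambda L\rfloor<L/2$.

(ii) Let $\lfloor\lambda L\rfloor\ge L/2$. If $f$ has a proper
decomposition whose profile has only nondegenerate critical points, then
it has a continuum of proper decompositions with distinct phases.
\end{theorem}

The proof uses two lemmas. For $0<\beta<\pi/2$, put
$I_j=[j\pi-\beta,j\pi+\beta]$. For a continuous $2\pi L$-periodic function
$F$, define $\Phi_\beta(F)\in\R^{2L}$ by
\[
\Phi_\beta(F)_j=\max_{I_j}F\quad(j\text{ even}),\qquad
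\Phi_\beta(F)_j=\min_{I_j}F\quad(j\text{ odd}).
\]
We say that a proper decomposition has \emph{offset at most $\beta$} if
$\theta(t_j)\in I_j$ for all $j$. This holds for some $\beta<\pi/2$, and it
implies that the profile satisfies $\Phi_\beta(F)=y$.

\begin{lemma}\label{mean}
For any such $F$ and $G$, there are $x_j\in I_j$ with
$\Phi_\beta(F)_j-\Phi_\beta(G)_j=(F-G)(x_j)$.
\end{lemma}

\begin{proof}
Let $j$ be even and $d=\max_{I_j}F-\max_{I_j}G$. Then $F-G\ge d$ at a
maximizer of $F$, and $F-G\le d$ at a maximizer of $G$. The value $d$ is
taken between these points. For odd $j$, change signs.
\end{proof}

\begin{lemma}\label{orth}
Let $x_j\in J_j$, $0\le j<2L$, be arbitrary, and put
\[
c_j=|\cos x_j|,\qquad
w_j=\prod_{k\ne j}\Big|2\sin\frac{x_j-x_k}{2L}\Big|^{-1}.
\]
Then every $D\in\cP$ satisfies
\begin{equation}\label{pyth}
\sum_j\frac{w_j}{c_j}\big(D_0(x_j)^2+c_j^2D_1(x_j)^2\big)
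\le\sum_j\frac{w_j}{c_j}D(x_j)^2,
\end{equation}
with equality if $D\in X_n$ and $n<L/2$. Consequently, the map
$D\mapsto(D(x_j))_j$ is an isomorphism of $\cP$ onto $\R^{2L}$.
\end{lemma}

\begin{proof}
Let $\sigma=\frac1{2L}\sum_j(x_j-j\pi)$, so that $|\sigma|<\pi/2$. Suppose
that $P\in T_L$ has highest terms $p\cos x+q\sin x$. We first derive the
divided difference formula
\begin{equation}\label{divdiff}
\sum_j(-1)^jw_jP(x_j)=p\cos\sigma+q\sin\sigma.
\end{equation}
Put $z=e^{ix/L}$, $z_j=e^{ix_j/L}$ and $\Omega(z)=\prod_j(z-z_j)$. Then
$Q(z)=z^LP$ is a polynomial of the form $cz^{2L}+\dots+\bar c$, where
$c=(p-iq)/2$. From
\[
z_j-z_k=2i\,e^{i(x_j+x_k)/(2L)}\sin\frac{x_j-x_k}{2L},\qquad
e^{i\sum_kx_k/(2L)}=i^{2L-1}e^{i\sigma},
\]
we get $\Omega(0)=-e^{2i\sigma}$ and
$\Omega'(z_j)=(-1)^jz_j^{L-1}e^{i\sigma}/w_j$. The finite residues of
$Q/(z\Omega)$ add up to $c$, that is,
\[
e^{-i\sigma}\sum_j(-1)^jw_jP(x_j)-\bar c\,e^{-2i\sigma}=c.
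\]
This is \eqref{divdiff}.

Since $\cos x_j=(-1)^jc_j$, the right side of \eqref{pyth} minus the left
side equals $2\sum_j(-1)^jw_jP(x_j)$, where
\[
P=D_0D_1=\tfrac14\big((D^+)^2-(D^-)^2\big).
\]
If $D\in X_n$ with $n<L/2$, then $p=q=0$. Otherwise $L$ is even, and $D^+$
and $D^-$ have highest terms $\alpha\cos(x/2)$ and $\alpha'\sin(x/2)$. Then
$p=(\alpha^2+\alpha'^2)/8$ and $q=0$, so \eqref{divdiff} is nonnegative.
This proves \eqref{pyth}.

If $D$ vanishes at all $x_j$, then so do $D_0$ and $D_1$. Their degrees are
at most $L/2$, so they are zero. Finally, $\dim\cP=2L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
(i) Let $F$ and $G$ be the profiles of two canonical decompositions, both
with offset at most $\beta$. Then $\Phi_\beta(F)=\Phi_\beta(G)$. By Lemma
\ref{mean}, $F-G$ has a zero in each $I_j$. By Lemma \ref{orth}, $F=G$. The
phases agree by \eqref{phase}.

(ii) Let $n=\lfloor\lambda L\rfloor$. Since $\dim T_n>L$, some nonzero
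$A\in T_n$ vanishes on $2\pi\Z$. The function $A\cdot(1+\cos x)\in X_n$
vanishes on $\pi\Z$, so it is not in $\cP$. As $\cP\subset X_n$, we have
$\dim X_n>2L$.

Let $F$ be the given profile, with critical points $\xi_j\in J_j$. Every
$G\in X_n$ near $F$ can be written with $G_1>0$, and its critical points
consist of one nondegenerate point in each $J_j$. Its critical values
depend smoothly on $G$. Their differential at $F$ is
$D\mapsto(D(\xi_j))_j$, which is onto by Lemma \ref{orth}. So the $G$ near
$F$ with critical values $y$ form a manifold of positive dimension. Each
gives a proper decomposition by \eqref{phase}. The phases are distinct
because $G=f\circ\theta^{-1}$.
\end{proof}

\begin{remark}
If $f$ is smooth with nondegenerate critical points, then all the phases
constructed in (ii) are smooth with $\theta'>0$, by the Morse lemma. So
the loss of uniqueness is not caused by allowing rough phases.
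\end{remark}

\subsection{A globally convergent algorithm}

To find the decomposition, we have to solve the nonsmooth system
$\Phi_\beta(F)=y$. We use the following quantitative form of Lemma
\ref{orth}, which is proved in the Appendix. Write
$\br{s}=1+\mathrm{dist}(s,2L\Z)$.

\begin{lemma}\label{quant}
There is $C_\beta\ge1$, depending only on $\beta$, such that for all
$D\in\cP$, all $x_j\in I_j$ and all $k$,
\begin{gather}
D_0(x_k)^2+D_1(x_k)^2\le C_\beta\sum_{j=0}^{2L-1}\br{j-k}^2D(x_j)^2,
\label{node}\\
\|D_0\|_\infty+\|D_1\|_\infty\le K\max_j|D(x_j)|,\qquad
K:=C_\beta L^{3/2}.\label{K}
\end{gather}
\end{lemma}

We replace the maxima by their standard exponential smoothing (see e.g.
\cite{Nes}):
\[
\Phi^\tau(F)_j=(-1)^j\tau\log\Big(\frac1{2\beta}\int_{I_j}
e^{(-1)^jF/\tau}\,dx\Big).
\]
Let $\mu_j$ be the probability measure on $I_j$ with density proportional
to $e^{(-1)^jF/\tau}$. After scaling, we may assume $\|y\|_\infty\le1$. The
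algorithm is a damped Newton method with continuation in $\tau$.

\begin{itemize}
\item $F=0$, $\tau=1$.
\item[Step 1:] Replace $\tau$ by $\tau/2$.
\item[Step 2:] While $\rho:=\|y-\Phi^\tau(F)\|_\infty>\tau$, solve
\[
\int D\,d\mu_j=y_j-\Phi^\tau(F)_j,\quad 0\le j<2L,\qquad D\in\cP,
\]
and replace $F$ by $F+\tau D/(K^2\rho)$.
\item[Step 3:] Return to Step 1 unless $\tau$ is below the tolerance.
\end{itemize}

\begin{theorem}\label{global}
For every $0<\beta<\pi/2$, the map $\Phi_\beta:\cP\to\R^{2L}$ is a
bijection, and its inverse is $K$-Lipschitz in the maximum norms. For
$\|y\|_\infty\le1$ and $0<\eta<1/2$, the algorithm comes within $\eta$ of
$\Phi_\beta^{-1}(y)$ after $O(K^2\log^2(K/\eta))$ linear solves.
\end{theorem}

\begin{proof}
Lemma \ref{mean} and \eqref{K} give
\begin{equation}\label{lip}
\|F_0-G_0\|_\infty+\|F_1-G_1\|_\infty
\le K\|\Phi_\beta(F)-\Phi_\beta(G)\|_\infty,\qquad F,G\in\cP.
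\end{equation}

Consider Step 2. We have $\int D\,d\mu_j=D(x_j)$ for some $x_j\in I_j$. By
\eqref{K}, the linear system is nonsingular and $\|D\|_\infty\le K\rho$. The
function $s\mapsto\Phi^\tau(F+sD)_j$ has derivative $\int D\,d\mu_j$ at
$s=0$. Its second derivative is $\pm\tau^{-1}$ times a variance of $D$, so
it is bounded by $K^2\rho^2/\tau$. With $s=\tau/(K^2\rho)\le1$, the new
residual is at most
\begin{equation}\label{descent}
(1-s)\rho+\frac{s^2K^2\rho^2}{2\tau}=\rho-\frac{\tau}{2K^2}.
\end{equation}
In particular, Step 2 terminates.

Put $u=\|F\|_\infty$. Bernstein's inequality gives $\|F'\|_\infty\le3u/2$.
So $(-1)^jF$ is within $\tau$ of its maximum over $I_j$ on a fraction at
least $(1+5u/\tau)^{-1}$ of $I_j$. Hence
\begin{equation}\label{soft}
\|\Phi^\tau(F)-\Phi_\beta(F)\|_\infty\le\tau+\tau\log(1+5u/\tau).
\end{equation}
At the start, and whenever Step 2 ends, we have $\rho\le\tau\le1$. Apply
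\eqref{lip} with $G=0$ and use $\log(1+s)\le\sqrt s$. This gives
$u\le K(3+\sqrt{5u})$, so $u\le11K^2$. Therefore
\begin{equation}\label{stage}
\|\Phi_\beta(F)-y\|_\infty\le\tau\ell_\tau,\qquad
\ell_\tau:=2+\log(1+55K^2/\tau).
\end{equation}
By \eqref{lip} and \eqref{stage}, these iterates converge as $\tau\to0$ to
a solution of $\Phi_\beta(F)=y$, with error at most $K\tau\ell_\tau$. Since
$\Phi_\beta$ is positively homogeneous, it is onto.

Just after Step 1, \eqref{soft} and \eqref{stage} give
$\rho\le3\tau\ell_\tau$ for the new $\tau$. By \eqref{descent}, Step 2 takes
at most $6K^2\ell_\tau$ solves. It suffices to halve $\tau$ a total of
$O(\log(K/\eta))$ times.
\end{proof}

Combining the theorem with \eqref{phase}, we see that existence can be
tested on a single candidate.

\begin{corollary}\label{criterion}
Let $F=\Phi_\beta^{-1}(y)$. The signal $f$ has a canonical decomposition
with offset at most $\beta$ if and only if $F_1>0$ and the local extrema of
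$F$ consist of one maximum in each even $I_j$ and one minimum in each odd
$I_j$. In that case $F$ is the profile.
\end{corollary}

\subsection{A fast algorithm for data with moderate offset}

When $\beta\le\pi/4$, the linear solves can be replaced by interpolation on
a uniform mesh.

\begin{itemize}
\item $F^{[0]}\in\cP$ is arbitrary.
\item[Step 1:] Compute the residual $v=y-\Phi_\beta(F^{[m]})$.
\item[Step 2:] Set $F^{[m+1]}=F^{[m]}+Sv$, and repeat until $v$ is small.
\end{itemize}

Starting from zero, the first step interpolates the maxima and the minima
by two envelopes, as EMD does, but in the phase coordinate. For a fixed
precision, $F$ is represented on $I_j$ by a fixed number of Taylor
coefficients at $j\pi$. These are obtained by FFT, so a step costs
$O(L\log L)$ operations. For $D\in\cP$, put
$\|D\|_*^2=\sum_{j=0}^{2L-1}D(j\pi)^2$.

\begin{theorem}\label{fast}
Let $\beta\le\pi/4$ and $F=\Phi_\beta^{-1}(y)$. For all $L$, $y$ and
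$F^{[0]}$,
\[
\|F^{[m]}-F\|_*\le(11/12)^m\|F^{[0]}-F\|_*.
\]
\end{theorem}

We need a perturbation estimate. Its proof follows the Taylor series
method of Duffin and Eachus \cite{DE}.

\begin{lemma}\label{perturb}
Let $D\in\cP$ and $x_j=j\pi+s_j$ with $|s_j|\le\pi/4$. Then
\[
\big\|(D(x_j)-D(j\pi))_j\big\|_2\le\tfrac{11}{12}\|D\|_*,
\qquad\text{and hence}\qquad \|D\|_*\le12\,\|(D(x_j))_j\|_2.
\]
\end{lemma}

\begin{proof}
Let $N_+$ and $N_-$ be the $l^2$ norms of $D(j\pi)$ over even and odd $j$.
The discrete Parseval identity gives, for all $c\in\R$ and $m\ge0$,
\begin{equation}\label{lattice}
\Big(\sum_{k=0}^{L-1}\big|(D^\pm)^{(m)}(c+2k\pi)\big|^2\Big)^{1/2}
\le2^{-m}N_\pm .
\end{equation}
For even $L$, we use here that the Nyquist term of $D^\pm$ attains its
maximum modulus at the interpolation points. Now write
\[
D(x_j)=D^\pm(x_j)\mp(1-\cos s_j)D_1(x_j),
\]
with the upper signs for even $j$. Expand $D^\pm$ about $j\pi$ and apply
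\eqref{lattice}. The first term differs from $D(j\pi)$ by a vector of norm
at most $(e^{\pi/8}-1)\|D\|_*$. In the same way, the norm of $D^\pm(x_j)$
over all $2L$ nodes is at most $\sqrt2\,e^{\pi/8}N_\pm$. So the norm of
$D_1(x_j)$ is at most $e^{\pi/8}(N_++N_-)/\sqrt2\le e^{\pi/8}\|D\|_*$.
Finally,
\[
e^{\pi/8}-1+\big(1-\cos\tfrac\pi4\big)e^{\pi/8}=0.9147\ldots<\tfrac{11}{12}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Let $D=F^{[m]}-F$. By Lemma \ref{mean}, there are $x_j\in I_j$ with
$(F^{[m+1]}-F)(j\pi)=D(j\pi)-D(x_j)$. Apply Lemma \ref{perturb}.
\end{proof}

\section{Existence results and examples}

\subsection{Data with slowly varying extreme values}

Let $\Lambda\ge1$ be the Lebesgue constant of trigonometric interpolation
at $L$ equispaced points. It grows like $\log L$, and
$\|F^\pm\|_\infty\le\Lambda\max_j|F(j\pi)|$ for $F\in\cP$. Put
\[
h=\min_j|y_{j+1}-y_j|,\qquad \Delta_j=y_{j+2}-y_j\quad(0\le j<2L).
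\]

\begin{theorem}\label{exist}
The signal $f$ has a canonical decomposition, with offset at most $\pi/4$,
if
\[
\text{(a)}\quad\|\Delta\|_2\le\frac h{33}\qquad\text{or}\qquad
\text{(b)}\quad\|\Delta\|_\infty\le\frac h{6\Lambda^2}.
\]
\end{theorem}

We will use the lemma of M. Riesz \cite[Section 5.1]{BE} in the following
form. If $A\in T_n$, $n\le L/2$, and $A(x_*)=\|A\|_\infty$, then
\begin{equation}\label{riesz}
A(x_*+s)\ge\|A\|_\infty\cos(s/2),\qquad|s|\le\pi.
\end{equation}
We also need a way to count extrema.

\begin{lemma}\label{count}
Let $G\in C^2(\R)$, let $B$ be a positive function, and let $0<q<1$.
Suppose that
\[
(G'+B\sin x)^2+(G''+B\cos x)^2\le q^2B^2\quad\text{on }\R.
\]
Then the critical points of $G$ consist of one nondegenerate maximum in
each even $J_j$ and one nondegenerate minimum in each odd $J_j$. They
satisfy $|\sin x|\le q$. Moreover, $G'^2+G''^2\ge(1-q)^2B^2$.
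\end{lemma}

\begin{proof}
At a critical point, the hypothesis gives $|\sin x|\le q$ and
$|G''+B\cos x|<B|\cos x|$. So $G''$ has the sign of $-\cos x$ there, and
each $J_j$ contains at most one critical point. At the endpoints of $J_j$,
$G'$ has the sign of $-\sin x$, so there is at least one. The last claim is
the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Take $\beta=\pi/4$ in case (a) and $\beta=1/(3\Lambda)$ in case (b). Let
$F=\Phi_\beta^{-1}(y)$. We compare $F$ with its own translate. By Lemma
\ref{mean}, the function $D=F(\cdot+2\pi)-F\in\cP$ satisfies
$D(x_j)=\Delta_j$ for some $x_j\in I_j$.

In case (a), \eqref{lattice} and Lemma \ref{perturb} give
$\|D^\pm\|_\infty\le12\|\Delta\|_2$. In case (b), let $d=\max_j|D(j\pi)|$. By
\eqref{convex} and Bernstein's inequality, $\|D'\|_\infty\le3\Lambda d/2$.
So $d\le\|\Delta\|_\infty+d/2$, and
$\|D^\pm\|_\infty\le2\Lambda\|\Delta\|_\infty$.

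Apply \eqref{riesz} to $(F^\pm)'$ or its negative, and integrate over
$|s|\le\pi$. This gives $4\|(F^\pm)'\|_\infty\le\|D^\pm\|_\infty$. Thus
$\delta:=\max_\pm\|(F^\pm)'\|_\infty$ is at most $h/11$ in case (a), and at
most $h/(12\Lambda)$ in case (b).

Choose $\xi_j\in I_j$ with $F(\xi_j)=y_j$. By \eqref{convex},
$|F(\xi)-F_0(x)-F_1(x)\cos\xi|\le\delta|\xi-x|$ for all $\xi$ and $x$. For
$x\in[\xi_j,\xi_{j+1}]$, it follows that
\[
h\le(-1)^j(y_j-y_{j+1})
\le F_1(x)\big(|\cos\xi_j|+|\cos\xi_{j+1}|\big)+\tfrac{3\pi}2\delta.
\]
Hence $F_1\ge\frac12(1-\frac{3\pi}{22})h\ge2h/7$ everywhere.

Next, differentiate \eqref{convex}, and use $|F_1'|\le\delta$ and
$|(F^\pm)''|\le\delta/2$. We get
\[
|F'+F_1\sin x|\le\delta,\qquad|F''+F_1\cos x|\le5\delta/2.
\]
Since $3\delta\le\frac{21}{22}F_1$, Lemma \ref{count} applies with $B=F_1$.
At a critical point, $|\sin x|\le\delta/F_1$. This is at most $7/22$ in case
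(a) and $7\beta/8$ in case (b), so it is at most $\sin\beta$ in both cases.
Corollary \ref{criterion} now gives the result.
\end{proof}

In terms of the scale separation factor of \cite{HS}, we obtain the
following statement. It has no hypothesis on the variation of the
frequency.

\begin{corollary}
Let $f=b_0+b_1\cos\phi$, where $b_0,b_1$ are periodic and $C^1$, and $\phi$
is a $C^1$ phase with $\phi'>0$ and $L_\phi=L$. If $b_1\ge1$ and
$|b_0'|,|b_1'|\le\e\phi'$ with $\e\le1/(40\Lambda^2)$, then $f$ has exactly
one canonical decomposition.
\end{corollary}

\begin{proof}
Let $G=f\circ\phi^{-1}$. At the endpoints of $J_j$, $G'$ has the sign of
$-\sin x$. So the $2L$ extrema lie one in each $J_j$, and we number them
accordingly. Since $|G(x+2\pi)-G(x)|\le4\pi\e$, we have
$\|\Delta\|_\infty\le4\pi\e$. Comparing $y_j$ with $G(j\pi)$ gives
$h\ge2-\pi\e$. Thus (b) holds.
\end{proof}

\subsection{Examples}

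\head{Example 1.}
The Nyquist convention is needed even for a pure tone. Let $L$ be even,
let $|q|<1$, and put
\[
F(x)=-1+c_q(1+qs)(1-s^2),\qquad s=\sin(x/2).
\]
The polynomial in $s$ has exactly one critical point in $[-1,1]$, and it
lies in $(-1/3,1/3)$. Choose $c_q>0$ so that $\max F=1$. Then the extreme
values of $F$ are $(-1)^j$, with one in each $J_j$. So $\cos(2\pi Lt)$ has a
proper decomposition with $\lambda=1/2$ and
\[
a_1=\tfrac12c_q\big(1+q\sin(\theta/2)\big),\qquad a_0=a_1-1.
\]
The depth of this spurious amplitude modulation can be arbitrarily close
to one. Only $q=0$ is canonical.

\head{Example 2.}
Properness cannot be dropped. For any integer $m\ge1/\lambda$ and small
$\eta>0$, the function $\cos(x/m)+\eta\cos x$ has two extrema in a period.
After an affine change of its values, it is a time change of
$\cos(2\pi t)$. So $\cos(2\pi t)$ has decompositions \eqref{dec} with
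$a_0,a_1\in V(\theta)$, $a_1>0$ and $L_\theta$ arbitrarily large.

\head{Example 3.}
Existence requires some condition on $y$. Fix $\lambda$ and $L\ge2$, and let
$y=(1,0,\eta,0,\dots,\eta,0)$ with $0<\eta<1$. A profile would have maximum
$1$ and would be bounded by $\eta$ on $J_2$. This is impossible for small
$\eta$, since the supremum of $|F|$ over $J_2$ is a norm on $X_n$.

\section{Generalizations to non-periodic data}

The uniqueness theorem does not depend on periodicity. We consider the
whole line and the overcomplete Fourier basis of \cite{HS}. In both cases
$f=F\circ\theta$ with $F=F_0+F_1\cos x$, and $\theta$ is continuous and
strictly increasing. The extrema $t_j$ are numbered consecutively, with
maxima at even $j$. Call the decomposition \emph{proper at $t_j$} if the
range of $\theta$ contains $J_j$, and $\theta(t_j)$ is the only extremum of
$F$ in $J_j$.

\begin{theorem}
Two decompositions of $f$ coincide in each of the following cases.

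(i) The signal is defined on $\R$, and both decompositions are proper at
all $t_j$, $j\in\Z$. Their functions $F_0,F_1$ are bounded, with spectrum in
$[-\lambda,\lambda]$ for some $\lambda<1/2$.

(ii) The signal is defined on $[0,1]$, and both phases have the same value
of $L_\theta=\lfloor(\theta(1)-\theta(0))/2\pi\rfloor\ge1$. Their functions
$F_0,F_1$ are trigonometric polynomials of degree at most $n$ in
$x/(2L_\theta)$. Both decompositions are proper at the same $4n+2$
consecutive extrema.
\end{theorem}

\begin{proof}
Let $D$ be the difference of the profiles. As in Lemma \ref{mean},
$D(x_j)=0$ for some $x_j\in J_j$, for each of the given indices. So
$P=D_0D_1$ satisfies
\[
(-1)^jP(x_j)=-|\cos x_j|\,D_1(x_j)^2\le0.
\]
Suppose that $P\not\equiv0$. We claim that the closed interval spanned by
$m$ consecutive nodes contains at least $m-1$ zeros of $P$, counted with
multiplicity. Otherwise $P=QE$ there, where $E>0$ and $Q$ is a nonzero
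polynomial of degree at most $m-2$. The divided difference of $Q$ at the $m$
nodes vanishes, and all its terms have one sign. So $Q$ has $m$ zeros, which
is impossible.

In case (ii), the nodes lie in an interval shorter than the period
$4\pi L_\theta$. So $P$ has degree at most $2n$ and at least $4n+1$ zeros, a
contradiction. In case (i), $P$ is entire with
$|P(z)|\le Ce^{2\lambda|\mathrm{Im}\,z|}$, and it has at least
$2R/\pi-O(1)$ zeros in $[-R,R]$. Jensen's formula gives
$2R/\pi\le4\lambda R/\pi+O(\log R)$, again a contradiction.

Hence one of $D_0,D_1$ is zero. The other then vanishes at all $x_j$, so it
is zero by the same counts. The phases agree at the given extrema, and
therefore on each successive interval of monotonicity.
\end{proof}

Example 1 shows that (i) fails for $\lambda=1/2$. For the overcomplete basis
of \cite{HS}, we have $n=\lfloor2\lambda L_\theta\rfloor$, and there are
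about $2L_\theta$ extrema. So (ii) covers $\lambda<1/4$ for long signals.
For $\lambda>1/4$, there are more coefficients than extreme values.

\section{Error analysis}

We return to periodic data. The first result concerns errors in the extreme
values. Its second part establishes, for the present decomposition, a
temporal locality property of the kind discussed in \cite{HS}.

\begin{theorem}\label{stable}
Let two signals with extreme values $y,\tilde y\in\R^{2L}$ have canonical
decompositions with offset at most $\beta$. Let $D$ be the difference of
their profiles.

(i) If $\beta\le\pi/4$, then
$\int_0^{2\pi L}(D_0^2+D_1^2)\,dx\le144\pi\,\|y-\tilde y\|_2^2$.

(ii) If $\lambda<1/2$, then for every $\beta<\pi/2$ and every integer
$r\ge0$,
\[
|D_0(x)|+|D_1(x)|\le C\max_j\frac{|y_j-\tilde y_j|}{\br{j-x/\pi}^r},
\]
where $C$ depends only on $\lambda$, $\beta$ and $r$.
\end{theorem}

\begin{proof}
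By Lemma \ref{mean}, $D(x_j)=y_j-\tilde y_j$ for some $x_j\in I_j$.

(i) Integrate the square of \eqref{lattice}, with $m=0$, over
$0\le c\le2\pi$. Since $2(D_0^2+D_1^2)=(D^+)^2+(D^-)^2$, the integral in (i)
is at most $\pi\|D\|_*^2$. Now use Lemma \ref{perturb}.

(ii) Let $m=\lceil(\frac12-\lambda)L/(r+2)\rceil-1$ and
\[
g(x)=\Big(\frac{\sin((2m+1)x/(2L))}{(2m+1)\sin(x/(2L))}\Big)^{r+2}.
\]
Then $g(0)=1$, the degree of $g$ is less than $(\frac12-\lambda)L$, and
$|g(x)|\le C\br{x/\pi}^{-r-2}$. So $g(\cdot-x_k)D\in\cP$, and \eqref{node}
gives, for $i=0,1$,
\[
D_i(x_k)^2\le C\sum_j\br{j-k}^{-2r-2}D(x_j)^2
\le C\max_j\br{j-k}^{-2r}D(x_j)^2.
\]
Every point is within $\pi/2+\beta<\pi$ of a node. Applying \eqref{riesz} to
$\pm g(\cdot-x)D_i$, we get
$|D_i(x)|\le C\max_k\br{k-x/\pi}^{-r}|D_i(x_k)|$. The result follows from
$\br{s+s'}\le\br s\br{s'}$.
\end{proof}

We now turn to data with several components. If the mean of a canonical
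decomposition has a canonical decomposition itself, we can repeat the
procedure. Since $F_0$ has degree at most $L/2$, the mean is constant or has
at most half as many extrema as the signal. So there are at most
$1+\log_2L$ IMFs, and each is unique by Theorem \ref{unique}.

\begin{definition}[Separated signal with dominant fast components]
\label{family}
Let $b_0,\dots,b_M$ be $C^\infty$ and $1$-periodic, with $b_k>0$ for
$k\ge1$. Let $\phi_1,\dots,\phi_M$ be $C^\infty$ phases with $\phi_k'>0$.
The family
\[
f_N=b_0+\sum_{k=1}^Mb_k\cos(N\phi_k),\qquad N=1,2,\dots,
\]
is separated with dominant fast components if, for $2\le k\le M$ and all
$t$,
\begin{equation}\label{sep}
\phi_k'>2\phi_{k-1}',\qquad b_k\phi_k'>\sum_{i=1}^{k-1}b_i\phi_i'.
\end{equation}
\end{definition}

The separation factor of $f_N$ is $\e=O(1/N)$. For two pure tones, the
second condition in \eqref{sep} is the one under which, as Rilling and
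Flandrin \cite{RF} showed, the faster tone dictates the number of extrema.

\begin{theorem}\label{multi}
Let $f_N$ be as in Definition \ref{family}. For all large $N$, the canonical
decomposition can be applied $M$ times in succession. It gives an exact
identity $f_N=a_0+\sum_{k=1}^Ma_k\cos\theta_k$, in which $a_k$ and
$a_0+\sum_{1\le i<k}a_i\cos\theta_i$ belong to $V(\theta_k)$ with
$\lambda=1/2$. The phases are smooth and can be normalized so that, for all
$m$ and $r$,
\[
\sum_{k=0}^M\|a_k-b_k\|_{C^m}+\sum_{k=1}^M\|\theta_k-N\phi_k\|_{C^m}
=O(N^{-r}).
\]
\end{theorem}

The idea of the proof is as follows. In the coordinate $x=N\phi_M$, the
first condition in \eqref{sep} puts $f_N$ within $O(N^{-r})$ of $\cP$. The
second gives one extremum in each half cycle. The constant in \eqref{lip}
grows only polynomially, so the exact profile is equally close. The details
are in the Appendix.

\section{Conclusion}

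We have shown that bandlimiting the mean and the envelope in the phase
coordinate is enough to define the instantaneous frequency of a proper
oscillation. The bound $1/2$ chosen by Hou and Shi is the exact threshold.
At that bandwidth, the decomposition is unique, it exists for an open set
of extreme values, and it can be computed without an initial guess.

Several questions remain. We do not know whether the factor $\Lambda^2$ in
Theorem \ref{exist}(b) is optimal, or whether the fast iteration converges
for every offset below $\pi/2$. Our results also require the extrema of the
data to belong to the mode being extracted. Noise that creates new extrema
has to be removed first, and Theorem \ref{stable} controls the profile
rather than the derivative of a noisy phase. It would be useful to combine
the present method with a denoising step and to test it on measured data.

\vspace{10mm}
\noindent\textbf{\Large Appendix}
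\vspace{3mm}

\begin{proof}[Proof of Lemma \ref{quant}]
All constants depend only on $\beta$. We first estimate the weights of Lemma
\ref{orth}. Write $x_j=j\pi+s_j$ and $\gamma(x)=\log|2\sin(x/(2L))|$. Define
a $2L$-periodic sequence by $\kappa_0=0$ and
\[
\kappa_m=\gamma'(m\pi)=\frac1{2L}\cot\frac{m\pi}{2L},\qquad 0<m<2L.
\]
We have $|\gamma''(x)|\le\frac{\pi^2}4\,\mathrm{dist}(x,2\pi L\Z)^{-2}$. For
$k\ne j$, the segment from $(j-k)\pi$ to $x_j-x_k$ stays at distance at
least $(\pi-2\beta)\,\mathrm{dist}(j-k,2L\Z)$ from $2\pi L\Z$. By Taylor's
formula,
\[
\gamma(x_j-x_k)=\gamma((j-k)\pi)+\kappa_{j-k}(s_j-s_k)+O(\br{j-k}^{-2}).
\]
Sum over $k\ne j$ and use $\sum_m\kappa_m=0$. With $c_L$ independent of $j$,
we get
\[
\log w_j=c_L+\sum_k\kappa_{j-k}s_k+O(1).
\]

Let $1\le d\le L$ and $H=\sum_{m=1}^d\kappa_m\le(1+\log d)/\pi$. Consider
$\sum_m|\kappa_{m+d}-\kappa_m|$ over one period. Since $\kappa_m$ decreases
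for $0<m<2L$, the terms with $0<m<2L-d$ telescope to $2H$. The terms with
$-d\le m\le0$ add up to at most $2H$. Therefore
$|\log(w_{j+d}/w_j)|\le4\beta H+O(1)$. As $4\beta/\pi<2$, we obtain
\[
w_j/w_k\le C\br{j-k}^2.
\]
Keep only the $k$th term on the left side of \eqref{pyth}, and use
$\cos\beta\le c_j\le1$. This proves \eqref{node}. Every point is within
$\pi/2+\beta$ of a node, so \eqref{riesz} gives
\[
\cos(\pi/4+\beta/2)\,\|D_i\|_\infty\le\max_k|D_i(x_k)|,\qquad i=0,1.
\]
Together with \eqref{node} and $\sum_j\br j^2=O(L^3)$, this proves \eqref{K}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Call a family of smooth functions \emph{negligible} if the functions and
each of their derivatives are uniformly $O(N^{-r})$ for every $r$. This
notion is unchanged by the substitution $x=N\phi_M(t)$. It suffices to prove
the following claim and apply it $M$ times.

\emph{If $g$ is $1$-periodic and $g-f_N$ is negligible, then for large $N$
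it has a canonical decomposition $g=a_0+a_1\cos\theta$ in which $a_1-b_M$,
$\theta-N\phi_M$ and $a_0-(f_N-b_M\cos N\phi_M)$ are negligible.}

Let $L=NL_{\phi_M}$. In the coordinate $x$, write $g=G(x)$, $b_M=B_1(x)$ and
$f_N=B_0(x)+B_1(x)\cos x$. Each derivative of $G$, $B_0$ and $B_1$ is bounded
uniformly in $N$.

\emph{Step 1: the extrema.} Put $\rho_k=\phi_k'/\phi_M'\le1$. Then
\[
(G',G'')=-\sum_{k=1}^Mb_k\rho_k\,(\sin N\phi_k,\ \rho_k\cos N\phi_k)+O(1/N).
\]
By \eqref{sep} and compactness, there is a fixed $0<q<1$ for which Lemma
\ref{count} applies to $G$ with $B=B_1$ when $N$ is large. We can choose $q$
so that it also applies to each negligible perturbation of $G$. Let
$\beta=\arcsin q$. The critical points $\xi_j$ of $G$ lie in $I_j$, and the
extreme values are $y=\Phi_\beta(G)$.

\emph{Step 2: approximation in $\cP$.} Use the variable $u=x/L$, which does
not depend on $N$. Let $1\le k<M$ and $|l|\ge L/2$. The $l$th Fourier
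coefficient of $b_ke^{\pm iN\phi_k}$ is
\[
\frac1{2\pi}\int_0^{2\pi}b_k\,e^{il\omega(u)}\,du,\qquad
\omega=\pm\frac Nl\phi_k-u.
\]
The derivatives of $\omega$ are bounded uniformly in $l$ and $N$. By
\eqref{sep}, $|\omega'|\ge1-2\max\rho_k>0$. Repeated integration by parts
shows that the coefficient is $O(|l|^{-r})$ for every $r$, uniformly in $N$.
The same bound holds for the coefficients of $b_0$ and $b_M$. Let $H_i$ be
the Fourier partial sum of $B_i$ over $|l|<L/2$. Then $H_i-B_i$ is
negligible, and $H=H_0+H_1\cos x\in\cP$.

\emph{Step 3: the profile.} Let $F=\Phi_\beta^{-1}(y)$. By \eqref{lip},
\[
\|F_i-H_i\|_\infty\le K\|\Phi_\beta(G)-\Phi_\beta(H)\|_\infty
\le C_\beta L^{3/2}\|G-H\|_\infty.
\]
By Bernstein's inequality, $F_i-H_i$ is negligible. Hence so are $F_i-B_i$
and $F-G$. For large $N$, we have $F_1>0$, and Lemma \ref{count} applies to
$F$. By Corollary \ref{criterion}, $g$ has a canonical decomposition with
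profile $F$. Its phase is $\psi(N\phi_M)$, where $\psi$ is the only
increasing homeomorphism that satisfies $G=F\circ\psi$ and maps each $\xi_j$
to the critical point $\zeta_j\in I_j$ of $F$.

\emph{Step 4: the phase.} We show that $\psi-\mathrm{id}$ is negligible,
using the deformation method of Moser \cite{Moser}. By Lemma \ref{count},
$G'^2+G''^2$ is bounded below, and $G'''$ is bounded above. So wherever
$|G'|$ is small, $|G''|$ is bounded below on a neighborhood of fixed size,
and $G'$ vanishes within a distance $O(|G'|)$. It follows that
\begin{equation}\label{lower}
|G'(x)|\ge c\,\mathrm{dist}(x,\{\xi_j\}),
\end{equation}
with $c>0$ independent of $N$. Since $G'(\zeta_j)=(G-F)'(\zeta_j)$, we get
$\max_j|\zeta_j-\xi_j|=O(N^{-r})$ for every $r$.

Fix a smooth $\chi$ with $\chi(0)=1$, supported in $|x|<\pi/2-\beta$, and set
\[
\nu(x)=x+\sum_{j\in\Z}(\zeta_j-\xi_j)\chi(x-\xi_j),\qquad R=F\circ\nu-G.
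\]
Both $\nu-\mathrm{id}$ and $R$ are negligible, and $R(\xi_j)=R'(\xi_j)=0$.
For $0\le s\le1$, Lemma \ref{count} shows that the critical points of
$G_s=G+sR$ are exactly the $\xi_j$, and \eqref{lower} holds for $G_s$,
uniformly in $s$.

The vector field $Y_s=-R/G_s'$ is smooth, vanishes at the $\xi_j$, and is
negligible uniformly in $s$. Away from the $\xi_j$, this follows from
\eqref{lower}. Near $\xi_j$, it follows by dividing the numerator and the
denominator by $x-\xi_j$. Let $\psi_s$ be the flow of $Y_s$, with
$\psi_0=\mathrm{id}$. Gronwall's inequality, applied to each derivative in
$x$, shows that $\psi_1-\mathrm{id}$ is negligible. Moreover,
\[
\frac d{ds}\,G_s\circ\psi_s=(R+G_s'Y_s)\circ\psi_s=0.
\]
Thus $G=F\circ\nu\circ\psi_1$, and the increasing diffeomorphism
$\nu\circ\psi_1$ maps $\xi_j$ to $\zeta_j$. So $\psi=\nu\circ\psi_1$, and
$\psi-\mathrm{id}$ is negligible. Then $F_i\circ\psi-B_i$ is negligible as
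well, and the claim follows.
\end{proof}

\end{document}
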